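# Deep Counterfactual Regret Minimization Against Larger Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

*Deep Counterfactual Regret Minimization (Deep CFR)* is meant for games far larger than its network, yet its guarantee is informative only when the network predicts regrets almost as well as a table would. This paper drops that assumption and asks whether the output can be exploited by a much larger network.

Take any finite two-player zero-sum game with perfect recall and payoff range 1. Take any increasing sequence of finite model classes in which each class can combine enough members of the previous one, such as circuits of rapidly growing size. We add one rule to Deep CFR: a larger model is adopted only if it lowers the loss by a fixed margin. With exact least-squares fitting on enough stored samples, we prove that for all but $\exp(\mathrm{poly}(W/\epsilon))$ classes, the output is, with probability 0.99, at most $\epsilon$-exploitable by the next class. Here $W$ is the size of the game tree once chance is fixed. Neither the number of information sets nor the approximation error appears. Without the rule, no such bound holds.

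The exponential is necessary for every algorithm. The worst-case number of classes in which every strategy profile is $\epsilon$-exploitable by the next class is $\exp((W/\epsilon)^{\Theta(1)})$. With a single player it is at most $1/\epsilon$.

## 1. Introduction

Large imperfect-information games are solved with models much smaller than the games themselves. Deep CFR (Brown et al., 2019) uses a network with about $10^5$ parameters in a poker game with over $10^9$ information sets. It trains the network to predict the regrets that *Counterfactual Regret Minimization (CFR)* (Zinkevich et al., 2007) would store in a table.

The analysis of Deep CFR compares the network's loss with that of the best of *all* functions. In a sufficiently complex game, no network of feasible size makes this difference small. True exploitability may also be out of reach, both to minimize and to measure. Practitioners therefore train another network to attack the result (Timbers et al., 2022).

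This suggests a question that makes sense in every game: can self-play produce a strategy that withstands networks much larger than its own? It is not clear that such a strategy exists. Each increase in size might reveal a way to beat all smaller networks, giving an endless arms race.

We show that such arms races have bounded length and determine how long they can be. Call each class in an increasing sequence of model classes a *level*. Our results concern finite two-player zero-sum games with perfect recall and payoff range 1.

- **Exploits reduce the loss.** Any strategy that exploits Deep CFR by more than a term vanishing with the number of iterations can be combined with the stored networks to lower one of their regression losses (Theorem 1). The bound is polynomial and assumes nothing about the quality of the fit.
- **Almost every level withstands the next.** Deep CFR with a margin rule is at most $\epsilon$-exploitable by the next level at all but $\exp(\mathrm{poly}(W/\epsilon))$ levels (Theorem 2). This assumes finite classes, a closure property, enough samples and exact empirical loss minimization. Without the rule, Deep CFR can fail at arbitrarily many levels (Theorem 3).
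- **Arms races can be exponentially long.** At most $\exp(O(W/\epsilon))$ levels contain no mixed profile that withstands the next level (Theorem 4). For nested abstractions there can be $2^{\Omega(1/\epsilon)}$ such levels with one binary move per player, and $2^{W^{\Omega(1)}}$ at constant $\epsilon$ (Theorem 5). The first lower bound extends to Boolean circuits (Corollary 2).

The positive results bound exploitability by the next level, which may be arbitrarily larger. They do not bound exploitability by an unrestricted opponent.

## 2. Notation and Background

We consider a finite extensive-form game with perfect recall, players $p\in\{1,2\}$, and payoffs $u_1=-u_2$ whose range has length at most 1. The information sets (infosets) at which $p$ acts form $\mathcal I_p$, and $A(I)$ is the set of actions at $I$. Each player moves at most $H\ge1$ times in one play.

For a profile $\sigma$, let $\pi_p^\sigma(I)$ be $p$'s own contribution to the probability of reaching $I$. Let $\pi_{-p}^\sigma(I)$ be the contribution of chance and the opponent, summed over the nodes of $I$. Let $\pi_c(h)$ be the contribution of chance to node $h$, and put $c(I)=\sum_{h\in I}\pi_c(h)$.

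The *width* $W$ is the largest number of decision and terminal nodes that remain reachable after one outcome is fixed at every chance node. In poker it is the size of the betting tree. In the flop hold'em game of Brown et al., $W<200$. We have $H\le W$ and $\pi^\sigma_{-p}(I)\le c(I)$. Fixing the chance outcomes at random gives

$$\sum_{I\in\mathcal I_p}|A(I)|\,c(I)\le W,\qquad \sum_{z\text{ terminal}}\pi_c(z)\le W. \tag{1}$$

### 2.1 Deep CFR

Let $\sigma^t$ be the profile on iteration $t$, and let $w^t(I)=\pi_{-p}^{\sigma^t}(I)$. The instantaneous regret $r^t(I,a)$ is $w^t(I)$ times the expected gain, conditional on $I$, from playing $a$ in place of $\sigma^t(I)$. Thus $|r^t(I,a)|\le w^t(I)$ and $\langle\sigma^t(I),r^t(I)\rangle=0$. Write $R^t=\sum_{t'\le t}r^{t'}$ and $S^t=\sum_{t'\le t}w^{t'}$.

For any strategy $x$ of player $p$,

$$u_p(x,\sigma^t_{-p})-u_p(\sigma^t)=\sum_{I\in\mathcal I_p}\pi_p^x(I)\,\langle x(I),r^t(I)\rangle. \tag{2}$$

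This standard identity follows by switching the infosets from $\sigma^t_p$ to $x$ one at a time, each before its successors.

A *model* $V$ assigns a vector $V(I)\in[-1,1]^{A(I)}$ to each infoset of a player. Deep CFR starts from $V^0=0$ and uses *regret matching* (Hart & Mas-Colell, 2000): $\sigma^t(I)$ is proportional to the positive part $V_+^{t-1}(I)$. If that part vanishes, any fixed rule based on $V^{t-1}(I)$ may be used. We take $\sigma^1$ to be uniform.

An external-sampling traversal (Lanctot et al., 2009) explores all of $p$'s actions and samples all other moves. It visits $I$ with probability $w^t(I)$. On a visit it records a vector $\tilde r(I)\in[-1,1]^{A(I)}$ with conditional mean $r^t(I)/w^t(I)$ (Brown et al., 2019, Lemma 1). The loss of $V$ on the traversal is

$$\sum_{I\text{ visited}}\big(\|V(I)-\tilde r(I)\|^2-\|\tilde r(I)\|^2\big)\in[-W,3W].$$

This is the squared error, shifted by a term independent of $V$. Its expectation, averaged over the first $t$ iterations, is

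$$\mathcal L^t(V)=\frac1t\sum_{I\in\mathcal I_p}\Big(S^t(I)\|V(I)\|^2-2\langle V(I),R^t(I)\rangle\Big).$$

By (1), $\mathcal L^t$ is $4W$-Lipschitz in the supremum norm. Deep CFR fits $V^t$ to the empirical version of this loss.

We use simultaneous updates and equal iteration weights. The output $\bar\sigma$ gives each player the uniform mixture of $\sigma_p^1,\dots,\sigma_p^T$. It is played from the stored models, as in Steinberger (2019).

### 2.2 Hierarchies of Models

A *hierarchy* is a sequence of model classes $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$ for each player. A *level-$i$ strategy* is a strategy whose action probabilities form a model in $\mathcal F_i$. We assume that $\mathcal F_1$ contains 0 and at least one strategy. The *exploitability by level $j$* of a profile, or of a pair of mixtures, is

$$e_j(\sigma)=\sup_{x\text{ of level }j}u_1(x,\sigma_2)-\inf_{y\text{ of level }j}u_1(\sigma_1,y).$$

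If level $j$ contains all strategies, this is total exploitability.

We use two examples. In a *circuit hierarchy*, $\mathcal F_i$ consists of the Boolean circuits of size at most $s_i$ that map an encoding of $(I,a)$ to a binary fraction. Size counts gates and outputs. In an *abstraction hierarchy*, $\mathcal F_i$ consists of the models constant on the buckets of the $i$th of a sequence of successively finer perfect-recall abstractions.

## 3. Related Work

Regression CFR (Waugh et al., 2015), Deep CFR, and the generalizations of D'Orazio et al. (2020) bound regret by the distance between predicted and true regrets. Bounds for abstraction likewise depend on how closely the abstract game matches the real one (Kroer & Sandholm, 2018). Our bounds have no such term, at the price of restricting the opponent.

Waugh et al. (2009) showed that refining an abstraction can increase exploitability. Johanson et al. (2012) avoid this by training against an unabstracted opponent. Our algorithm never trains against the opponents it withstands.

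The sampling argument of Lipton & Young (1994) gives strategies that withstand a class of circuits, but these strategies are larger than their opponents. Halpern et al. (2015) use exponentially hard one-way functions to construct zero-sum games with no polynomial-time equilibrium, and ask which properties of games restore existence. Their games have long actions and hence large width. Theorem 4 gives an answer for concrete circuit sizes, although not for their asymptotic solution concept.

The closest results concern supervised learning. Błasiok et al. (2024) show that loss minimization yields multicalibration at all but a bounded number of network sizes, and also study size penalties. Dwork & Tankala (2025) construct predictors that fool tests larger than themselves. We borrow their central idea that a bounded loss cannot fall substantially many times. Their target is fixed, and their counts are polynomial in $1/\epsilon$. In self-play the target depends on the models, and we prove that the count becomes exponential.

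Our proofs use several other known ideas. Triangular payoff patterns are the obstruction to minimax theorems studied by Hanneke et al. (2021) and Assos et al. (2023). Such patterns have only inverse-logarithmic margin in Euclidean space (Forster et al., 2003), which underlies Theorem 4. The cancellation in Theorem 5(a) resembles the null vectors of NAND trees (Farhi et al., 2008). Theorem 5(b) adapts the private bisection of Feige & Kilian (1997), together with search under lies (Rivest et al., 1980) and linear authentication (Wegman & Carter, 1981).

## 4. Description of Deep CFR with a Margin Rule

We first show how to turn an exploiting strategy into a better regression model. Given a strategy $x$ of player $p$ and models $V^1,\dots,V^T$, let

$$\mathcal C=\operatorname{conv}\{0,x,V^1_+,\dots,V^T_+\}.$$

A *patch* of $V^t$ is a model of the form

$$I\mapsto V^t(I)+\pi_p^x(I)\big(g(I)-V_+^t(I)\big),\qquad g\in\mathcal C.$$

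Its entries lie in $[-1,1]$. Evaluating it requires only $x$ and the stored models.

**Theorem 1.** *Let player $p$ use regret matching on $V^0=0,V^1,\dots,V^{T-1}$ against any sequence of opponent strategies, and let $x$ be any strategy of $p$. Suppose that, for every $1\le t\le T$, every patch $V'$ of $V^t$ satisfies $\mathcal L^t(V')\ge\mathcal L^t(V^t)-\delta$. Then, with $B=4W\ln(T+1)$,*

$$\frac1T\sum_{t=1}^T\big(u_p(x,\sigma^t_{-p})-u_p(\sigma^t)\big)\le\sqrt{\frac{HB}{T}}+(2H^2B\delta)^{1/4}.$$

The relevant quantity is therefore the loss gap to a somewhat larger network. The gap to a table may be arbitrarily large.

Call a hierarchy *$(T,\eta)$-closed* if every patch built from a level-$i$ strategy and $T$ models in $\mathcal F_i$ is within $\eta$, in the supremum norm, of a member of $\mathcal F_{i+1}$.

Abstraction hierarchies are closed for all $T$ and $\eta$, because perfect recall makes $\pi_p^x$ constant on buckets. They can be made finite by restricting outputs to a grid of spacing at most $\eta$ that contains 0 and 1. A circuit hierarchy is closed if $s_1$ suffices to read the player's earlier infosets and actions from $I$, and

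$$s_{i+1}\ge C(T+H)\big(s_i+\log^2((T+H)/\eta)\big)$$

for an absolute constant $C$. Indeed, a patch needs $T$ model evaluations, $H$ evaluations of $x$, and $O(T+H)$ arithmetic operations. There is no upper limit on the growth of $s_i$.

Theorem 1 does not by itself give a good level. The loss at one iteration depends on the models chosen earlier, so it changes with the level. Algorithm 1 controls this dependence by declining small improvements. Ties are broken by a fixed rule, and no sample is evicted.

> **Algorithm 1: Deep CFR with a margin rule and budget $i$**
>
> Set $V_1^0=V_2^0=0$. Create an empty memory $\mathcal M_{p,j}$ for each player $p$ and level $j\le i$.
>
> For $t=1,\dots,T$, compute $\sigma^t$ by regret matching. Then, for each player $p$:
>
> 1. Set $V=0$ and $\ell=0$.
> 2. For $j=1,\dots,i$:
>    - Add $K_j$ traversals under $\sigma^t$ to $\mathcal M_{p,j}$.
>    - Let $U_j\in\mathcal F_j$ minimize the average loss on $\mathcal M_{p,j}$, and let $\ell_j$ be that loss.
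>    - If $\ell_j<\ell-\delta$, *accept* level $j$: set $V=U_j$ and $\ell=\ell_j$.
> 3. Set $V_p^t=V$.
>
> Return $\bar\sigma$.

**Theorem 2.** *Let $\epsilon,\rho\in(0,1)$. Let $T$ be the least positive integer with $T\ge16HB/\epsilon^2$, where $B=4W\ln(T+1)$, and put*

$$\delta=\frac{\epsilon^4}{2048H^2B},\qquad N=2\Big(1+\frac W\delta\Big)^{2T}.$$

*Consider a $(T,\delta/(4W))$-closed hierarchy of finite classes, and take $K_j\ge8(W/\delta)^2\ln(8Tj^2|\mathcal F_j|/\rho)$. For all but at most $N/\rho$ budgets $i$, Algorithm 1 satisfies*

$$e_{i+1}(\bar\sigma)\le\epsilon$$

*with probability at least $1-2\rho$.*

Here $\ln N=O(HW\epsilon^{-2}\log^2(2W/\epsilon))$. The number of traversals is polynomial in $W$, $1/\epsilon$, $i$, $\log|\mathcal F_i|$ and $\log(1/\rho)$. It does not depend on the size of the opponent's class $\mathcal F_{i+1}$.

The margin rule cannot simply be omitted.

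**Theorem 3.** *For every $n$ there are a game of width 9 and an abstraction hierarchy with the following property. For every $i\le n$ and $T\ge3$, Deep CFR with $V^t$ an exact minimizer of $\mathcal L^t$ over $\mathcal F_i$ has $e_{i+1}(\bar\sigma)\ge1/8$.*

Regret matching ignores the scale of its inputs. A tiny gain from the newest feature can therefore determine the whole strategy, which the next level can then predict.

The proofs are in Appendices B.1–B.3.

## 5. The Length of an Arms Race

We now ask how many exceptions are unavoidable. Call level $i$ *$\epsilon$-unstable* if every pair $\sigma$ of mixtures of level-$i$ strategies has $e_{i+1}(\sigma)\ge\epsilon$. No algorithm with such outputs can succeed at that level.

If only one player has decisions, every unstable level improves that player's optimal payoff by $\epsilon$. There are then at most $1/\epsilon$ of them. With two players the value can move in both directions, but it cannot do so indefinitely.

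**Theorem 4.** *In a game of width $W$, every hierarchy has at most $(2/\epsilon)\exp(1+8W/\epsilon)$ levels that are $\epsilon$-unstable. At every other level $i$, some pair of mixtures of at most $\lceil W^2/\epsilon^2\rceil$ level-$i$ strategies has $e_{i+1}\le2\epsilon$.*

**Theorem 5.**

*(a) For every $m\ge2$ there are a game with one simultaneous binary move per player and an abstraction hierarchy with at least $2^m$ levels that are $1/(32m)$-unstable.*

*(b) For every $k\ge1$ there are a game with at most $5k+2$ moves per player and at most 256 actions per move, and an abstraction hierarchy, with at least $2^{2^k}-2$ levels that are $1/2$-unstable.*

In part (a), each level reveals one more vertex in a tree of claims and rebuttals, and the advantage changes hands. In part (b), the players compare two $2^k$-bit level numbers using $O(k)$ bits. The first game has width 7 and the second has width $2^{O(k)}$. Taking the larger of the two lower bounds and applying Theorem 4 gives the following.

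**Corollary 1.** *For $W$ and $1/\epsilon$ above absolute constants, the maximum number of $\epsilon$-unstable levels, over all games of width at most $W$ and all hierarchies, is $\exp((W/\epsilon)^{\Theta(1)})$. For fixed $W\ge7$ it is $\exp(\Theta(1/\epsilon))$.*

Under an abstraction hierarchy, Algorithm 1 returns mixtures of strategies constant on the level-$i$ buckets. The number of exceptions in Theorem 2 is thus optimal up to the polynomial in the exponent.

Long arms races also occur when nothing is hidden from the models and only their size is limited.

**Corollary 2.** *For every sufficiently large $m$ there is a game with one simultaneous binary move per player such that the following holds for all $8^{m+1}\le s\le2^{2^m}$. Every profile computed by circuits of size $s$ has exploitability at least $1/(64m)$ by circuits of size $s\log_2^{11}s$.*

The games are described in Appendix A, and the proofs are in Appendices B.4–B.7.

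## 6. Conclusions

Deep CFR admits a guarantee that does not require its models to approximate the true regrets. With a margin rule and exact empirical fitting in a closed hierarchy, all but boundedly many levels withstand the next one. The bound is exponential in a power of $W/\epsilon$, and this is unavoidable in the worst case.

The bound is far too large to recommend a particular network size. For an individual run, Theorem 1 is the more useful statement. We have not analyzed gradient-based training or reservoir eviction. The best power of $W$ in Corollary 1 remains open. So does the question of whether a regression-based algorithm can attain the exponent $1/\epsilon$ of Theorem 4, in place of roughly $1/\epsilon^2$.

## References

Assos, A., Attias, I., Dagan, Y., Daskalakis, C., and Fishelson, M. Online learning and solving infinite games with an ERM oracle. *COLT*, 2023.

Błasiok, J., Gopalan, P., Hu, L., Kalai, A. T., and Nakkiran, P. Loss minimization yields multicalibration for large neural networks. *ITCS*, 2024.

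Brown, N., Lerer, A., Gross, S., and Sandholm, T. Deep counterfactual regret minimization. *ICML*, 2019.

D'Orazio, R., Morrill, D., Wright, J. R., and Bowling, M. Alternative function approximation parameterizations for solving games. *AAMAS*, 2020.

Dwork, C. and Tankala, P. Supersimulators. arXiv:2509.17994, 2025. Incorporated into arXiv:2511.03653.

Farhi, E., Goldstone, J., and Gutmann, S. A quantum algorithm for the Hamiltonian NAND tree. *Theory of Computing*, 2008.

Feige, U. and Kilian, J. Making games short. *STOC*, 1997.

Forster, J., Schmitt, N., Simon, H. U., and Suttorp, T. Estimating the optimal margins of embeddings in Euclidean half spaces. *Machine Learning*, 2003.

Halpern, J. Y., Pass, R., and Reichman, D. On the non-existence of Nash equilibrium in games with resource-bounded players. arXiv:1507.01501, 2015.

Hanneke, S., Livni, R., and Moran, S. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. *COLT*, 2021.

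Hart, S. and Mas-Colell, A. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 2000.

Johanson, M., Bard, N., Burch, N., and Bowling, M. Finding optimal abstract strategies in extensive-form games. *AAAI*, 2012.

Kroer, C. and Sandholm, T. A unified framework for extensive-form game abstraction with bounds. *NeurIPS*, 2018.

Lanctot, M., Waugh, K., Zinkevich, M., and Bowling, M. Monte Carlo sampling for regret minimization in extensive games. *NeurIPS*, 2009.

Lipton, R. and Young, N. Simple strategies for large zero-sum games with applications to complexity theory. *STOC*, 1994.

Rivest, R., Meyer, A., Kleitman, D., Winklmann, K., and Spencer, J. Coping with errors in binary search procedures. *JCSS*, 1980.

Schur, I. Bemerkungen zur Theorie der beschränkten Bilinearformen mit unendlich vielen Veränderlichen. *J. Reine Angew. Math.*, 1911.

Steinberger, E. Single deep counterfactual regret minimization. arXiv:1901.07621, 2019.

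Timbers, F. et al. Approximate exploitability: Learning a best response. *IJCAI*, 2022.

Waugh, K., Schnizlein, D., Bowling, M., and Szafron, D. Abstraction pathologies in extensive games. *AAMAS*, 2009.

Waugh, K., Morrill, D., Bagnell, J. A., and Bowling, M. Solving games with functional regret estimation. *AAAI*, 2015.

Wegman, M. and Carter, J. L. New hash functions and their use in authentication and set equality. *JCSS*, 1981.

Zinkevich, M., Johanson, M., Bowling, M., and Piccione, C. Regret minimization in games with incomplete information. *NeurIPS*, 2007.

## A. Rules for the Lower-Bound Games

### A.1 The Guessing Game

Chance shows both players independent uniform signs $\xi_1,\dots,\xi_n$. Player 1 chooses a sign $a$. Simultaneously, player 2 either passes or guesses a sign. The payoff is given by

$$4u_1=a\sum_{j=1}^n3^{j-n-1}\xi_j+\begin{cases}0&\text{after a pass},\\-1&\text{if the guess is }a,\\2&\text{otherwise}.\end{cases}$$

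The level-$i$ abstraction retains the signs $\xi_j$ with $j\le i$ for player 1, and those with $j\le i-1$ for player 2.

### A.2 The Rebuttal Game

Fix $m\ge2$. Form a tree whose vertices are the binary strings $v$ of length less than $m$, together with a leaf $v*$ for each of them. Deleting the last letter gives a vertex's parent. Player 1 owns the even depths, including the root $\varnothing$, and player 2 owns the odd depths.

List the vertices recursively. The list for $v$ consists of $v$, then the lists for $v0$ and $v1$ if these are vertices, and then $v*$. Let $v_1,\dots,v_n$ be the list for the root, so that $n=2^{m+1}-2$.

Each player is shown only a depth that it owns and a sign $\xi_v$ for every vertex of that depth. Both players then choose a sign simultaneously. Observations and payoffs are determined by a secret test, drawn uniformly from the following $3m+1$ tests.

- **Edge test $(d,q)$**, for $0\le d<m$ and $q\in\{0,1,*\}$. The depths shown are $d$ and $d+1$. The signs are uniform and independent, except that $\xi_{vq}=\xi_v$ for every vertex $vq$ of depth $d+1$. The owner of depth $d+1$ wins the product of the two choices.
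- **Root test.** The depths are 0 and 1, with independent uniform signs. Player 1 wins $\xi_\varnothing/2$ times its own choice.

All payoffs are then halved. The level-$i$ abstraction retains the depth and those displayed signs that belong to $v_1,\dots,v_i$.

### A.3 The Comparison Game

Let $m=2^k$, and identify the integers $0,\dots,2^m-1$ with their $m$-bit expansions. Let $\mathbb F$ be the field with 16 elements. A *table of depth $d$* is a function $\{0,1\}^d\to\mathbb F$. We evaluate it on a longer string by taking the first $d$ bits.

The game maintains a bound $D$, initially $m$. Let $\nu(d)$ be the number of accepted rounds so far whose depth is at least $d$.

**Search.** There are $5k$ rounds. The depth $d$ of a round is the least weighted median of $\{0,\dots,D-1\}$ under the weights $2^{-\nu(\cdot)}$. Chance draws independent uniform tables $\alpha,\beta$ of depth $d$ and a secret uniform $\lambda\in\mathbb F$.

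Player 1 privately sees $\alpha,\beta$ and privately names $(a,b)\in\mathbb F^2$. Player 2 privately sees $\tau=\alpha+\lambda\beta$ and the *claim* $a+\lambda b$, and publicly accepts or rejects. A rejection sets $D=d$. If $d=0$, neither player sees anything or moves, and the round is accepted with $b=\beta(\varnothing)$.

**Dispute.** The players simultaneously announce bits $c_1,c_2$. If $D=m$, the bits $(1,0)$ are imposed. Chance then draws a uniform table $\kappa$ of depth $D-1$. A table $f$ of depth $D-1$ is defined as follows.

1. If $c_1=c_2=c$, let $\tau$ be the table of the last rejected round, and put $f(v)=\tau(vc)$. The claim of that round is a *forbidden* value.
2. If $(c_1,c_2)=(1,0)$, put $f=\kappa$. Player 1 sees a *locked* copy of $\kappa$ and names a forbidden value. Player 2 then sees an ordinary copy.
3. If $(c_1,c_2)=(0,1)$, put $f=\kappa$. Player 2 sees a locked copy. No value is forbidden.

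**Check.** Chance picks uniformly an accepted round of depth at least $D-1$, which exists by Lemma 2 below. Let $\beta,b$ be the data of that round. Chance draws a secret uniform $\mu\in\mathbb F$ and shows player 2 the table $g=\beta-\mu f$, of the same depth as $\beta$. Player 2 names $(f',g')\in\mathbb F^2$, and wins if $g'+\mu f'=b$ and $f'$ is not forbidden. We set $u_1=0$ if player 2 wins and $u_1=1$ otherwise.

The level-$i$ abstraction hides the entry $\kappa(v)$ of a locked copy exactly when the $m$-bit integer $v10\cdots0$ exceeds $i$. It retains all other observations. These abstractions are nested and have perfect recall.

## B. Proofs of Theorems

### B.1 Proof of Theorem 1

Put $\psi(I)=\pi_p^x(I)$ and $f^t=V_+^t$. Sums without an index run over $\mathcal I_p$, and we suppress the argument $I$. Define

$$\|g\|_t^2=\sum\psi S^t\|g\|^2,\qquad J_t(g)=2\sum\psi\langle g,R^t\rangle-\|g\|_t^2.$$

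Let $g^t$ maximize $J_t$ over the compact convex set $\mathcal C$, and put $\Phi_t=J_t(g^t)$. Since $J_0=0$, we may take $g^0=f^0=0$. First-order optimality gives

$$J_t(g)\le\Phi_t-\|g-g^t\|_t^2\qquad(g\in\mathcal C). \tag{3}$$

**The model is close to $g^t$.** Let $d=g^t-f^t$. Applying the hypothesis to the patch $V^t+\psi d$ gives

$$2\sum\psi\langle d,R^t-S^tV^t\rangle-\sum\psi^2S^t\|d\|^2\le t\delta.$$

The vector $V^t-f^t$ is nonpositive and orthogonal to $f^t$, while $g^t\ge0$. Hence $\langle d,V^t-f^t\rangle\le0$. Using also $\psi^2\le\psi$, we obtain

$$\Phi_t-J_t(f^t)=2\sum\psi\langle d,R^t-S^tf^t\rangle-\|d\|_t^2\le t\delta.$$

Since $f^t\in\mathcal C$, inequality (3) yields

$$\|g^t-f^t\|_t^2\le t\delta. \tag{4}$$

**The potential grows slowly.** By (3) at time $t-1$, we have $\Phi_t-\Phi_{t-1}\le\sum\psi E$, where

$$E=2\langle g^t,r^t\rangle-w^t\|g^t\|^2-S^{t-1}\|g^t-g^{t-1}\|^2.$$

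Put $b^t=2|A(I)|(w^t)^2/S^t$, with $b^t=0$ when $w^t=0$. There are three cases.

- If $w^t=0$, then $E\le0$.
- If $S^{t-1}<w^t$, completing the square gives $E\le\|r^t\|^2/w^t\le|A(I)|w^t\le b^t$.
- If $S^{t-1}\ge w^t>0$, then $\|r^t\|^2/S^{t-1}\le b^t$. Regret matching ensures $\langle f^{t-1},r^t\rangle=0$, so
$$\langle g^t,r^t\rangle=\langle g^t-g^{t-1},r^t\rangle+\langle g^{t-1}-f^{t-1},r^t\rangle.$$
Completing the square in $g^t-g^{t-1}$ gives $E\le b^t+2\sqrt{S^{t-1}b^t}\,\|g^{t-1}-f^{t-1}\|$.

Let $a_t=\sum\psi b^t$. The Cauchy–Schwarz inequality and (4) give

$$\Phi_t-\Phi_{t-1}\le a_t+2\sqrt{(t-1)\delta a_t}.$$

At an infoset with $c=c(I)>0$, we have $w^t\le\min(c,S^t)$. Therefore

$$\sum_{t=1}^T\frac{(w^t)^2}{S^t}\le2c\sum_{t=1}^T\frac{w^t}{S^t+c}\le2c\ln\frac{S^T+c}{c}\le2c\ln(T+1).$$

By (1), $\sum_ta_t\le B$. A second use of Cauchy–Schwarz gives

$$\Phi_T\le B+T\sqrt{2B\delta}. \tag{5}$$

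**The potential controls the gain of $x$.** By (2), the total gain is $G=\sum\psi\langle x,R^T\rangle$, and $G\le T$. We may assume $G>0$. The sum $\sum\psi w^t$ is the expected number of $p$'s moves under $(x,\sigma^t_{-p})$, so $\|x\|_T^2\le HT$. For $\alpha=G/(HT)\le1$ we have $\alpha x\in\mathcal C$, and thus

$$\Phi_T\ge2\alpha G-\alpha^2HT=\frac{G^2}{HT}.$$

Together with (5), this gives $G/T\le\sqrt{HB/T+H\sqrt{2B\delta}}$, which implies the theorem. ∎

### B.2 Proof of Theorem 2

Couple the runs for all budgets by giving the $k$th traversal for iteration $t$, player $p$ and level $j$ the same random seed in every run.

A run selects a model $2T$ times. Its *record* lists, in order, the number of levels accepted in each selection. Empirical losses are at least $-W$, so each entry is an integer between 0 and $W/\delta$.

Compare budgets $i$ and $i+1$. Their selections agree until the first selection at which the larger run accepts level $i+1$. If there is such a selection, the larger run's entry there is greater by one. Otherwise the records and all selected models agree.

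The record is therefore lexicographically nondecreasing in $i$, and it changes fewer than $(1+W/\delta)^{2T}$ times. Let $\mathcal E_i$ be the event that budgets $i$ and $i+2$ have different records. For every choice of seeds, at most $N$ of these events occur. Hence $\sum_i\Pr(\mathcal E_i)\le N$, and $\Pr(\mathcal E_i)\le\rho$ for all but at most $N/\rho$ budgets. Fix such a budget $i$.

Consider the run with budget $i+2$. Fix $p,t,j$ and $V\in\mathcal F_j$. The empirical loss of $V$ averages $tK_j$ terms in $[-W,3W]$, whose conditional means average to $\mathcal L^t(V)$. By the Azuma–Hoeffding inequality, it differs from $\mathcal L^t(V)$ by more than $\delta$ with probability at most

$$2\exp\Big(-\frac{K_j\delta^2}{8W^2}\Big)\le\frac{\rho}{4Tj^2|\mathcal F_j|}.$$

A union bound shows that all empirical losses in this run are accurate to within $\delta$, except with probability at most $\sum_j\rho/(2j^2)<\rho$.

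Suppose they are accurate and $\mathcal E_i$ does not occur. Then budgets $i$, $i+1$ and $i+2$ select the same models, and level $i+2$ is never accepted. At the end of every selection,

$$\mathcal L^t(V_p^t)\le\ell+\delta\le\ell_{i+2}+2\delta\le\min_{\mathcal F_{i+2}}\mathcal L^t+3\delta.$$

Let $x$ be any level-$(i+1)$ strategy. The selected models lie in $\mathcal F_i$, so each patch is within $\delta/(4W)$ of $\mathcal F_{i+2}$. Its loss is therefore at least $\mathcal L^t(V_p^t)-4\delta$. Theorem 1 bounds the average gain of $x$ by

$$\sqrt{HB/T}+(8H^2B\delta)^{1/4}\le\epsilon/2.$$

Adding the bounds for the two players cancels the terms $u_p(\sigma^t)$ and gives $e_{i+1}(\bar\sigma)\le\epsilon$. ∎

### B.3 Proof of Theorem 3

Use the guessing game, with payoffs multiplied by 4. On each bucket, the minimizer of $\mathcal L^t$ is the mean advantage over the bucket and the first $t$ iterations. Let $b=\sum_{j\le i}3^{j-n-1}\xi_j$. This is nonzero and has the sign of $\xi_i$.

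Under uniform play, player 1's mean advantage for $a$ is $ab$. Player 2's mean advantages are $1/3$ for passing and $-1/6$ for each guess. On iteration 2, player 1 therefore plays $\xi_i$ and player 2 passes.

Under this profile, player 1's mean advantages are 0 for $\xi_i$ and $-2|b|$ for $-\xi_i$. Player 2's bucket is independent of $\xi_i$, so its mean advantages are 0 for passing and $-1/2$ for each guess. The cumulative advantages keep their signs. By induction, the same profile is played on every iteration after the first.

Let $x$ play $\xi_i$ and let $y$ guess $\xi_i$. Both have level $i+1$. With $\beta=3^{i-n-1}$,

$$u_1(x,\bar\sigma_2)=\beta+\frac1{3T},\qquad u_1(\bar\sigma_1,y)=\Big(1-\frac1T\Big)(\beta-1)+\frac1{2T}.$$

The difference is at least $1-3/(2T)\ge1/2$. Dividing by 4 finishes the proof. ∎

### B.4 Proof of Theorem 4

Shift $u_1$ into $[0,1]$. Represent a strategy or mixture $x$ by its own reach probabilities $x(z)\in[0,1]$ at terminal nodes. Then

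$$u_1(x,y)=\sum_z\pi_c(z)u_1(z)x(z)y(z). \tag{6}$$

Let $X_i,Y_i$ be the closed convex hulls of the players' level-$i$ strategies. Let $\mathrm{val}(i,j)$ be the value of the game on $X_i\times Y_j$. By the minimax theorem and continuity, level $i$ is $\epsilon$-unstable exactly when

$$\mathrm{val}(i+1,i)-\mathrm{val}(i,i+1)\ge\epsilon.$$

The interval between these two values then contains $[\theta,\theta+\epsilon/2]$ for some multiple $\theta$ of $\epsilon/2$. There are at most $2/\epsilon$ possible values of $\theta$.

Suppose levels $i_1<\dots<i_n$ share one value $\theta$. Choose $x_a\in X_{i_a+1}$ that earns at least $\theta+\epsilon/2$ against all of $Y_{i_a}$. Choose $y_a\in Y_{i_a+1}$ that concedes at most $\theta$ against all of $X_{i_a}$. For $a>b$ we have $i_a\ge i_b+1$, and so

$$u_1(x_a,y_b)-u_1(x_b,y_a)\ge\epsilon/2.$$

It follows that

$$\sum_{a\ne b}\frac{u_1(x_a,y_b)}{a-b}\ge\frac\epsilon2\sum_{d=1}^{n-1}\frac{n-d}{d}\ge\frac\epsilon2\,n(\ln n-1).$$

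Hilbert's inequality (Schur, 1911) states that $|\sum_{a\ne b}\alpha_a\beta_b/(a-b)|\le\pi\|\alpha\|_2\|\beta\|_2$ for real vectors $\alpha,\beta$. Apply it separately at each terminal node in (6). By (1), the left side above is at most $4nW$. Thus $\ln n\le1+8W/\epsilon$, which proves the first claim.

For the second claim, start from mixtures with $e_{i+1}<\epsilon$. Replace $x$ by the average $\hat x$ of $k$ independent draws from it. Each $\hat x(z)$ has standard deviation at most $1/(2\sqrt k)$. Hence some outcome satisfies

$$\sum_z\pi_c(z)|\hat x(z)-x(z)|\le\frac{W}{2\sqrt k}.$$

Do the same for $y$. By (6), exploitability increases by at most $W/\sqrt k$, which is at most $\epsilon$ for $k=\lceil W^2/\epsilon^2\rceil$. ∎

### B.5 Proof of Theorem 5(a)

Use the rebuttal game before its payoffs are halved. Fix $1\le i<n$, and call $v_1,\dots,v_i$ *known*. A known binary string $v$ is *closed* if $v*$ is known and *open* otherwise.

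The open vertices form a nonempty path from the root. Call the owner of its last vertex the *leader*. Passing from $i$ to $i+1$ lengthens or shortens the path by one, so the leader alternates.

Let $Q$ consist of the leader's open vertices, together with $v*$ for every closed child $v$ of one of them. All members of $Q$ are known and belong to the leader.

**Lemma 1.** *The set $Q$ has at most two vertices of each depth. A known vertex $v$ of the other player has exactly one child in $Q$ if $v$ is the root or its parent is in $Q$. Otherwise it has none.*

*Proof.* Depths 0 and 1 contain at most one member of $Q$. At depth $d\ge2$, each member descends from a different binary child of the open vertex of depth $d-2$. This proves the first claim.

For the second, there are three cases.

- If $v$ is open, it is the root or its parent is in $Q$. It is not the last open vertex, and its open child is its only child in $Q$.
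- If $v$ is closed, it is not the root, and its binary children are closed. Its child $v*$ lies in $Q$ exactly when its parent does.
- If $v$ ends in $*$, it has no children, and its parent is closed and so lies outside $Q$. ∎

At depth $d$, let the leader choose a sign with mean

$$\frac12\sum_{v\in Q\text{ of depth }d}\xi_v.$$

By Lemma 1, this is a valid level-$i$ strategy.

Consider any strategy of the other player. Let $z$ be its mean action as a function of its observation. Put $\hat z(v)=\mathbb E[z\xi_v]$, conditional on being shown the depth of $v$. This number does not depend on the test, because each player's displayed signs are always independent and uniform.

Sum the leader's expected payoffs over all tests. Edge tests in which the leader is deeper contribute $\hat z(v)/2$ for each child of $v$ in $Q$. Those in which it is shallower contribute $-\hat z(v)/2$ if the parent of $v$ is in $Q$. The root test contributes $1/4$ if the leader is player 1, and $-\hat z(\varnothing)/2$ otherwise.

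By Lemma 1, all terms for known vertices cancel. An unknown vertex has no child in $Q$. Hence the leader's expected payoff is

$$\frac1{3m+1}\left(\frac14\,\mathbf 1[\text{the leader is player 1}]-\frac12\sum_{\substack{v\text{ unknown}\\\text{parent of }v\text{ in }Q}}\hat z(v)\right). \tag{7}$$

The sum has at most $3m$ terms. Each is zero for a mixture of level-$i$ strategies.

Now let $1\le i\le n-2$. The leaders at $i$ and $i+1$ are different players, and both of their strategies have level $i+1$. Against any pair of level-$i$ mixtures, their payoffs add to $1/(4(3m+1))$. After halving,

$$e_{i+1}\ge\frac1{8(3m+1)}\ge\frac1{32m}.$$

There are $n-2\ge2^m$ such levels. ∎

### B.6 Proof of Theorem 5(b)

Use the comparison game.

**Lemma 2.** *However the players act, the search ends with $\nu(D-1)\ge k$.*

*Proof.* Let $Z=\sum_{d<D}2^{-\nu(d)}$, which is initially $2^k$. An acceptance halves the weights at or below the median. A rejection removes the weights at or above it. Either outcome multiplies $Z$ by at most $3/4$. Since $D\ge1$ throughout, at the end

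$$2^{-\nu(D-1)}\le2^k(3/4)^{5k}\le2^{-k}.\qquad∎$$

Fix $1\le i<2^m$. After the search, let $v$ denote the first $D-1$ bits of $i$. The locked entry $\kappa(v)$ is visible at level $i$ exactly when bit $D$ of $i$ is 1.

**For odd $i$, player 1 secures $7/8$ against level $i$.** In each round, player 1 answers $(\alpha(i),\beta(i))$. It announces bit $D$ of $i$, which agrees with the imposed bit when $D=m$. In case 2 it forbids $\kappa(v)$, which it can see. This is a level-$i$ strategy.

In cases 1 and 2, the forbidden value is $f(v)$. In case 3, $f(v)=\kappa(v)$ is hidden from player 2.

Each table $\tau$ is independent of its round's $\beta$, because $\alpha$ is uniform. Every claim equals $\tau(i)$. Thus, given its depth, the table $\beta$ selected for the check is uniform and independent of player 2's earlier view, $\kappa$ and $\mu$. The same is then true of $g=\beta-\mu f$.

Since $b=\beta(i)$, the check is equivalent to

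$$\mu\big(f'-f(v)\big)=g(i)-g',$$

and $\mu$ is independent of the other quantities in this equation. If $f'\ne f(v)$, the equation holds with probability $1/16$. The answer $f'=f(v)$ is forbidden in cases 1 and 2, and has probability $1/16$ in case 3. Player 2 therefore wins with probability at most $1/8$.

**For even $i$, player 2 concedes at most $3/8$ against level $i$.** Player 2 accepts exactly when the claim is $\tau(i)$. It announces bit $D$ of $i$, again consistently with the imposed bit. At the check it answers $(f(v),g(i))$. It needs a locked entry only in case 3, where its own bit is 1, so this is a level-$i$ strategy.

Player 2 loses only if $f(v)$ is forbidden or the selected round has $b\ne\beta(i)$.

In case 1, the forbidden claim was rejected, so it differs from $\tau(i)=f(v)$. In case 2, player 1 cannot see $\kappa(v)$ and names it with probability $1/16$. Nothing is forbidden in case 3.

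A round with $b\ne\beta(i)$ is accepted for exactly one value of its fresh secret $\lambda$. The expected number of accepted rounds of this kind is therefore at most $5k/16$. By Lemma 2, the check chooses among at least $k$ rounds, so it selects one of them with probability at most $5/16$. The total probability of losing is at most $3/8$.

Finally, let $1\le i\le2^m-2$. One of $i,i+1$ is odd and the other is even. The two corresponding strategies have level $i+1$, and their guarantees hold against all level-$i$ mixtures. Hence $e_{i+1}\ge7/8-3/8=1/2$. ∎

### B.7 Proof of Corollary 2

We modify the rebuttal game. Logarithms are to base 2. Put $s_1=n^3$ and $s_{j+1}=\lceil s_j\log^5s_j\rceil$, so that $\log s_n=O(n\log n)$. Let $l_1=0$. For $j\ge2$, let $l_j$ be the least integer with

$$2^{l_j}\ge Cm^2s_{j-1}\log s_{j-1},$$

where $C$ is a large absolute constant.

Fix functions $h_j:\{0,1\}^{l_j}\to\{-1,1\}$ as part of the rules. In place of $\xi_{v_j}$, show the pair $(\omega,\chi)$, where $\omega$ is a fresh uniform string and $\chi=\xi_{v_j}h_j(\omega)$. An observation has $O(n^2\log n)\le s_1$ bits for large $m$. The derivation of (7) is unchanged.

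Given the depth, the observation is uniformly distributed whatever the functions $h_j$ are. For a fixed circuit strategy,

$$\hat z(v_j)=2^{-l_j}\sum_\omega h_j(\omega)\,\mathbb E[z\chi\mid\omega].$$

The conditional expectations lie in $[-1,1]$ and do not depend on any of these functions. Choose their entries independently and uniformly. Hoeffding's inequality gives

$$\Pr\Big(|\hat z(v_j)|>\frac1{24m}\Big)\le2\exp\Big(-\frac{2^{l_j}}{1152m^2}\Big).$$

For $s\ge s_1$ there are $2^{O(s\log s)}$ circuits of size at most $s$. For large $C$, a union bound therefore gives functions such that $|\hat z(v_j)|\le1/(24m)$ for every $2\le j\le n$ and every circuit strategy of size at most $s_{j-1}$. Fix these functions.

Let $i\le n-2$, and take a profile of circuits of size at most $s_i$. For each of the leaders at $i$ and $i+1$, the sum in (7) lowers the expression in parentheses by at most $\frac12\cdot3m/(24m)=1/16$. Their two expressions thus add to at least $1/8$. After halving the payoffs, they exploit the profile by at least

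$$\frac1{16(3m+1)}\ge\frac1{64m}.$$

Each leader decodes at most $2(m+1)$ signs, using tables $h_j$ with $j\le i+1$. Its circuit has size $O(m^3s_i\log s_i)$. This is at most $s_{i+1}$ for large $m$, because $m\le\log s_1$.

Finally, $s_1\le8^{m+1}$ and $s_{n-2}\ge2^{2^m}$. Given $s$ in the stated range, take the least $i$ with $s_i\ge s$. Then $i\le n-2$, and $s_{i+1}\le s\log^{11}s$ for large $m$. ∎
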